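\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\din}{d_{\mathrm{in}}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}

\title{TAZO: Minimax-Optimal Activation-Guided Zeroth-Order\\
Gradient Estimation for LLM Fine-Tuning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

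\begin{abstract}
Zeroth-order (ZO) fine-tuning saves memory by replacing backpropagation with
loss evaluations, and forward activations can guide where those evaluations
are spent. The main theorem of AGZO (Lin et al., 2026) states that, under a
balance condition on the upstream gradient, perturbing the leading activation
directions gives a higher expected cosine similarity to the gradient than
isotropic noise. It leaves open how much alignment this condition makes
possible. We answer that question for every activation spectrum, and introduce
Tapered Activation-guided Zeroth-Order estimation (TAZO) to attain the answer.
With one query, TAZO guarantees expected cosine at least
$\sqrt{2/(\pi m\kappa)}$, where $m$ is the output width and $\kappa$ is an
explicit effective dimension. This is optimal, including the constant, as
$m\to\infty$. It covers full-rank activations and extends to whole networks.
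On an explicit spectrum it exceeds the guarantees of AGZO at every rank, and of
two more recent sampling rules, by a polynomial factor. For every query budget
$q$ and every bound on the gradient rank, we also determine the optimal
alignment among all adaptive estimators, up to absolute constants. Two rounds of
queries suffice. For low-rank gradients the optimum can grow linearly in $q$,
whereas the usual estimators are limited to $\sqrt q$.
\end{abstract}

\section{Introduction}

The memory needed for backpropagation often decides whether a large language
model (LLM) can be fine-tuned on a given device. Zeroth-order methods avoid this
cost by estimating the gradient from perturbed forward passes
\citep{nesterov,mezo}. Each pass returns a single number, so an isotropic
perturbation of $d$ parameters produces an update whose cosine with the gradient
is only of order $d^{-1/2}$.

\citet{agzo} use the forward pass to do better. The rows of a linear layer's
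gradient lie in the span of its input activations, and their method, AGZO,
perturbs only along the top $r$ activation directions. They prove that AGZO has
a larger expected cosine than the isotropic method MeZO if the activations are
rank deficient and the top $r$ directions carry at least their share of the
upstream gradient energy. We call the second assumption the \emph{balance
condition}. Later work changes how the subspace is maintained, sampled or
weighted, and how many queries are made in it \citep{zoact,aimzo,structzo,szo}.
These papers analyze particular estimators. To our knowledge, none identifies
the best guarantee available to an arbitrary one.

We keep the oracle, the performance measure and the balance condition of
\citet{agzo}, and solve the resulting minimax problem. Two changes to the
estimator are needed. First, the hard rank cutoff should be replaced by weights
that taper with the inverse activation energy. Second, when several queries are
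available, some should be used to locate the gradient's row space before the
others are chosen. We call the resulting family TAZO.

Our contributions are the following.
\begin{itemize}
\item We prove a sharp one-query bound (Theorem~\ref{thm:one}). It quantifies
the gain over MeZO, drops the rank-deficiency assumption, and applies when all
layers share one loss evaluation. No estimator improves its leading constant
for wide layers.
\item For a single layer, we determine the minimax expected cosine up to
absolute constants, for all spectra, query budgets and gradient ranks
(Theorem~\ref{thm:many}). The impossibility half allows exact, adaptive queries
and arbitrary post-processing.
\item We prove polynomial separations from existing designs, with one query
(Proposition~\ref{prop:separation}) and with many
(Proposition~\ref{prop:span} and Corollary~\ref{cor:rates}).
\end{itemize}

\section{Background: Activation-Guided Estimation}

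Consider a linear layer with $m=d_{\mathrm{out}}$ outputs and $\din$ inputs. Its
minibatch gradient is $G=QH^\top$, where the columns of $H$ are the input
activations and those of $Q$ are the upstream gradients. Write the compact SVD
as $H=\sum_{i=1}^s\sigma_iu_iv_i^\top$, with
$\sigma_1\ge\dots\ge\sigma_s>0$, and put $U=[u_1,\dots,u_s]$. As in the
alignment analysis of \citet{agzo}, this SVD is available and finite differences
are noiseless. Thus a \emph{query} $\Delta$ returns
$\ip G\Delta=\operatorname{tr}(G^\top\Delta)$. Unmarked norms are Euclidean or
Frobenius. We set
$\cos(\widehat G,G)=\ip{\widehat G}G/(\|\widehat G\|\|G\|)$ and $\cos(0,G)=0$.

\subsection{Hard-Cutoff Perturbations}

AGZO with rank $n$ takes $A=[u_1,\dots,u_n]$, draws a standard Gaussian matrix
$R$, and returns $\widehat G=\ip G\Delta\Delta$ with $\Delta=RA^\top$.
\citet[Theorem~5.4]{agzo} show that
\begin{equation}\label{eq:agzo}
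\E\cos(\widehat G,G)=\beta_{mn}\frac{\|GA\|}{\|G\|},
\qquad
\sqrt{\frac2{\pi d}}\le\beta_d\le\sqrt{\frac2{\pi(d-1)}}\quad(d\ge2).
\end{equation}
Here $\beta_d=\E|\theta_1|$ for $\theta$ uniform on the unit sphere of $\R^d$,
so $\beta_1=1$. MeZO on $d$ parameters has expected cosine $\beta_d$. With
$B_{ii}=\|Qv_i\|^2$ and $1\le r\le s$, the balance condition reads
\begin{equation}\label{eq:balance}
\frac1r\sum_{i\le r}B_{ii}\ \ge\ \frac1s\sum_{i\le s}B_{ii}.
\end{equation}
Their main theorem says that \eqref{eq:balance} and $s<\din$ make rank-$r$ AGZO
strictly better than MeZO. For $r=s$, condition \eqref{eq:balance} is vacuous.

\subsection{Weighted, Sampled and Multi-Query Perturbations}

Shaping the search covariance with side information is an established idea
\citep{ges}. The spectral family SZO of \citet{szo} gives direction $u_i$ a
variance proportional to a power of $\sigma_i$, motivated by an isotropic prior
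on $Q$. AIM-ZO \citep{aimzo} always includes some leading directions and samples
others from a wider basis. It comes with a sufficient condition for this to
beat using the whole basis. These are the closest predecessors of our one-query
design. ZO-Act \citep{zoact} proves a convergence bound in a fixed activation
subspace. StructZO \citep{structzo} averages many queries in an activation
subspace and bounds the mean squared error. \citet{paradox} compare averaging
with projection as ways of combining queries.

Low gradient rank motivates LOZO \citep{lozo}, whose factors are drawn without
looking at the answers. Adaptive measurement of low-rank matrices has been
studied for completion and approximation \citep{ks}, and \citet{kw} prove
lower bounds for recovery from noisy adaptive measurements. Our problem has
exact measurements, and includes budgets far too small for recovery.

\subsection{Limitations of Existing Guarantees}

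The theorem of \citet{agzo} is a statement about every gradient satisfying
\eqref{eq:balance}, so its quantitative form is a worst-case bound. For
$1\le k\le\min\{m,s\}$, let $\cG_k$ be the set of nonzero $G=QH^\top$ that
satisfy \eqref{eq:balance} and have rank at most $k$. Taking $k=\min\{m,s\}$
imposes no rank restriction.

A \emph{$q$-query estimator} knows $H,r,k$, makes at most $q$ queries, and
outputs a matrix $\widehat G$. Each query, and the output, may be any measurable
function of a random seed and the earlier answers. Define
\begin{equation}\label{eq:value}
\cV_{q,k}=\sup_{q\text{-query estimators}}\ \inf_{G\in\cG_k}\
\E\cos(\widehat G,G).
\end{equation}
How large is $\cV_{q,k}$, and which estimator attains it? We begin by describing
what \eqref{eq:balance} says about $G$.

\section{Structural Analysis of the Balance Condition}

This section rewrites the condition as one linear constraint, extracts an
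effective dimension from it, and computes what a hard cutoff guarantees.

\subsection{Energy Profiles and the Effective Dimension}

The \emph{energy profile} of $G$ is the probability vector with entries
$e_i(G)=\|Gu_i\|^2/\|G\|^2$. Set
\[
a_i=\sigma_i^{-2},\qquad \rho=\frac{s-r}r,\qquad
c_i=\begin{cases}\rho a_i,&i\le r,\\-a_i,&i>r.\end{cases}
\]
Since $Gu_i=\sigma_iQv_i$, we have $B_{ii}=a_i\|Gu_i\|^2$. Hence
\eqref{eq:balance} is equivalent to $\sum_ic_i\|Gu_i\|^2\ge0$, that is, to
\[
e(G)\in\cE:=\Big\{e\in\R^s_{\ge0}:\ \sum_ie_i=1,\ \ip ce\ge0\Big\}.
\]
Every matrix whose rows lie in $\operatorname{col}(H)$ has the form $QH^\top$,
so the factorization imposes no further constraint.

Let $\pi_i(x)=\min\{1,(x-i+1)_+\}$. Define the \emph{effective dimension}
$\kappa\in[r,s]$ and the \emph{taper} $w\in\R^s_{\ge0}$ by
\begin{equation}\label{eq:kappa}
\sum_{i=1}^sc_i\pi_i(\kappa)=0,\qquad
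w_i=\Big(1+\frac{c_i}{a_{\lceil\kappa\rceil}}\Big)_+ .
\end{equation}
For $i>r$ the weight is $(1-\sigma_{\lceil\kappa\rceil}^2/\sigma_i^2)_+$. Its
shape recalls the filter of \citet{pinsker} in nonparametric estimation.

\begin{proposition}\label{prop:kappa}
Equation \eqref{eq:kappa} has exactly one solution $\kappa\in[r,s]$, and
$\kappa<s$ unless $r=s$ or all $\sigma_i$ are equal. Moreover,
\[
\sum_iw_i=\kappa,\qquad \ip we\ge1\ \text{ for all }e\in\cE,\qquad
\min_{e\in\cE}\max_ie_i=\frac1\kappa .
\]
\end{proposition}
\begin{proof}See Appendix~\ref{app:structure}.\end{proof}

\subsection{The Cost of a Hard Cutoff}

\begin{proposition}\label{prop:cutoff}
For every $k$ and every $r\le n<s$, AGZO with rank $n$ satisfies
\[
\inf_{G\in\cG_k}\E\cos(\widehat G,G)
=\beta_{mn}\big(1+\rho\,\sigma_{n+1}^2/\sigma_r^2\big)^{-1/2}.
\]
\end{proposition}
\begin{proof}See Appendix~\ref{app:structure}.\end{proof}

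A worst-case gradient places as much energy as it can just beyond the cutoff.
The guarantee therefore depends on one ratio of singular values, and decay
elsewhere in the spectrum does not help. In contrast, $\kappa$ accumulates the
decay over all of the first $\lceil\kappa\rceil$ directions.

\section{Tapered Activation-Guided Zeroth-Order Estimation}

\subsection{TAZO Algorithm}

\textbf{One query.} Consider $L$ layers, with all the notation above indexed by
$\ell$. A block of parameters that is not a linear layer is treated as a
one-column layer with $H_\ell=(1)$, so that $s_\ell=r_\ell=\kappa_\ell=1$. Draw
independent $\theta_{\ell,i}$ uniformly from the unit sphere of $\R^{m_\ell}$
and set
\begin{equation}\label{eq:tazo}
\Delta_\ell=\sum_i\sqrt{m_\ell w_{\ell,i}}\ \theta_{\ell,i}u_{\ell,i}^\top,
\qquad \widehat G=\ip G\Delta\,\Delta .
\end{equation}
Here $G=(G_1,\dots,G_L)$ and $\Delta=(\Delta_1,\dots,\Delta_L)$. The only number
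observed is $\ip G\Delta=\sum_\ell\ip{G_\ell}{\Delta_\ell}$.

\textbf{Several queries.} We return to one layer. Let
$\cP_x=\{p\in[0,1]^s:\sum_ip_i\le x\}$. The estimator has a direct mode,
numbered 1, and a two-round mode, numbered 2. With $q'=\lfloor q/2\rfloor$,
their parameters are
\begin{align*}
h_1&=\min\{q,m\},& n_1&=\lfloor q/h_1\rfloor,& \alpha_1&=h_1/m,\\
h_2&=\min\{q',m\},& n_2&=\lfloor q'/j\rfloor,& \alpha_2&=h_2j/(mk),
\qquad j=\min\{k,\lfloor q'/h_2\rfloor\}.
\end{align*}
For $q=1$ only mode 1 is used, and we put $\alpha_2=0$ and $n_2=1$. The weights
solve the linear program
\begin{equation}\label{eq:lp}
(p^1,p^2)\in\operatorname*{arg\,max}_{\cP_{n_1}\times\cP_{n_2}}\
\min_{e\in\cE}\ \big(\alpha_1\ip{p^1}e+\alpha_2\ip{p^2}e\big),
\end{equation}
which requires no queries. Algorithm~\ref{alg:tazo} gives the procedure. The
first round of mode 2 is the randomized range finder \citep{hmt}, applied to an
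activation-weighted sketch of $G$.

\begin{algorithm}[ht]
\caption{TAZO with $q$ queries}\label{alg:tazo}
\begin{algorithmic}[1]
\STATE Choose the mode $i\in\{1,2\}$ uniformly ($i=1$ if $q=1$).
\STATE Draw a standard Gaussian $\Gamma\in\R^{s\times n_i}$. Let $A$ be an
orthonormal basis of the range of $U\diag(\sqrt{p^i})\Gamma$.
\IF{$i=2$}
\STATE Draw a standard Gaussian $\Theta\in\R^{m\times j}$ and query the entries
of $\Theta^\top GA$.
\STATE Let $Z$ be an orthonormal basis of the row space of $\Theta^\top GA$, and
set $A\leftarrow AZ$.
\ENDIF
\STATE Draw a uniformly random orthonormal frame $O\in\R^{m\times h_i}$ and
query the entries of $O^\top GA$.
\STATE \textbf{return} $\widehat G=O(O^\top GA)A^\top$ (zero if $A$ has no
columns).
\end{algorithmic}
\end{algorithm}

Each entry costs one rank-one query. Mode 1 uses at most $h_1n_1\le q$ queries,
and mode 2 uses at most $jn_2+h_2j\le2q'\le q$.

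\subsection{Memory Usage Analysis}

At most $\kappa_\ell$ weights in layer $\ell$ are positive. So \eqref{eq:tazo}
keeps at most $\kappa_\ell$ scaled singular vectors for that layer, compared
with $r_\ell$ for AGZO. The $\theta_{\ell,i}$ can be regenerated from a seed.
Once $A$ has been formed, Algorithm~\ref{alg:tazo} works with $O(q(m+\din))$
numbers. Neither estimator needs $H$ after its basis is built. Both use spectral
information that is more expensive to obtain than the few power iterations in
the practical version of AGZO.

\section{Provable Optimality of TAZO}

We first treat one query, where the leading constant can be identified, and then
arbitrary budgets.

\subsection{Sharp Directional Fidelity with One Query}

\begin{theorem}\label{thm:one}
Let $m_*=\min_\ell m_\ell\ge3$ and $N=\sum_{\ell=1}^Lm_\ell\kappa_\ell$. Call
$G=(G_1,\dots,G_L)\ne0$ balanced if every layer satisfies \eqref{eq:balance}.
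\begin{enumerate}
\item[(a)] For every balanced $G$, the estimator \eqref{eq:tazo} satisfies
\[
\E\cos(\widehat G,G)\ \ge\ \sqrt{\frac2{\pi N}} .
\]
\item[(b)] Suppose $\varepsilon:=\sqrt{8\ln(2Lm_*)/m_*}\le1/2$. With an absolute
constant $C$, every one-query estimator satisfies
\[
\inf_{G\text{ balanced}}\E\cos(\widehat G,G)\ \le\
(1+C\varepsilon)\sqrt{\frac2{\pi N}} .
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:one}.\end{proof}

If the network has $d$ parameters, then by \eqref{eq:agzo} TAZO beats MeZO by a
factor of at least $\sqrt{(d-1)/N}$ on every balanced gradient. For one layer
this factor is $\sqrt{(\din-1/m)/\kappa}$. It exceeds one whenever $s<\din$,
which is the case treated by \citet{agzo}, and it can be large even when
$s=\din$.

\subsection{Optimal Directional Fidelity for Every Budget}

For $x\ge0$ let $F_e(x)=\max_{p\in\cP_x}\ip pe$. At integer $x$ this is the
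energy in the $x$ heaviest directions, and it is linear between integers. Define
\begin{equation}\label{eq:phi}
\Phi_{q,k}(e)=F_e(q/m)+\lambda F_e(b),\qquad
\lambda=\min\Big\{1,\frac q{mk}\Big\},\quad
b=\max\Big\{\min\{q,m\},\frac qk\Big\},
\end{equation}
and put $\Phi^*_{q,k}=\min_{e\in\cE}\Phi_{q,k}(e)$. This is the value of a
linear program built from the activation spectrum.

\begin{theorem}\label{thm:many}
There is an absolute constant $C$ such that, for every $H\ne0$ and all $m\ge1$,
$1\le r\le s$, $1\le k\le\min\{m,s\}$ and $q\ge1$,
\[
\frac1{60}\sqrt{\Phi^*_{q,k}}\ \le\ \cV_{q,k}\ \le\ C\sqrt{\Phi^*_{q,k}} .
\]
Algorithm~\ref{alg:tazo} achieves the left-hand bound.
\end{theorem}
\begin{proof}See Appendices~\ref{app:achieve} and~\ref{app:converse}.\end{proof}

For $q\le m$ the theorem reads
\begin{equation}\label{eq:smallq}
\cV_{q,k}^2\asymp\frac qm\,\min_{e\in\cE}\Big(\max_ie_i+\frac{F_e(q)}k\Big).
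\end{equation}
The first term is what activation guidance alone provides. The second comes from
adapting to the answers. The next result shows that the usual way of combining
queries cannot collect it.

\begin{proposition}\label{prop:span}
Suppose an estimator chooses its $q$ queries before seeing any answer, and its
output lies in their span. Then
$\inf_{G\in\cG_1}\E\cos(\widehat G,G)\le\sqrt{q/(m\kappa)}$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:compare}.\end{proof}

With one scalar loss per query, this covers the gradient estimates of MeZO,
LOZO, AGZO, ZO-Act, AIM-ZO and SZO, and that of StructZO before its spectral
shaping step. The bound holds whether the queries are averaged or combined by
projection.

\section{Comparisons on Model Spectra}

\subsection{One Query}

Take $s=\din=4096$, $r=1$, $\sigma_i^2=1/i$ and $m$ large. By
Proposition~\ref{prop:cutoff}, the best worst-case gain of AGZO over MeZO, among
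all ranks, is about $1.41$. Here $\kappa=90+1/91$, so TAZO gains a factor of at
least $6.7$ on every balanced gradient.

The next spectrum decays until it reaches a floor. It separates TAZO from the
weighted and sampled designs too, however they are tuned.

\begin{proposition}\label{prop:separation}
Let $m\ge3$, $r=1$, $s=\din=t^2$ for an integer $t\ge2$, and
$\sigma_i^2=1/\min\{i,2t\}$. Then \eqref{eq:tazo} has expected cosine at least
$s^{-1/4}/\sqrt{\pi m}$ on every balanced gradient. Now let
$\Delta=R\diag(\sqrt p)U^\top$, with $R$ standard Gaussian and $p$ a probability
vector. The worst-case expected cosine of $\ip G\Delta\Delta$ is at most
\begin{enumerate}
\item[(a)] $\sqrt2\,s^{-1/2}/\sqrt{m-2}$ if $p$ is uniform on $\{1,\dots,n\}$,
for any $n$ (AGZO);
\item[(b)] $4s^{-1/3}/\sqrt{m-2}$ if $p_i\propto\sigma_i^{2\tau}$, for any
$\tau\ge0$ (SZO);
\item[(c)] $4s^{-1/3}/\sqrt{m-2}$ if $p$ is uniform on the union of
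$\{1,\dots,K_0\}$ and a uniformly random $(K_1-K_0)$-subset of
$\{K_0+1,\dots,K_2\}$, for any $1\le K_0<K_1\le K_2\le s$ (the rule in the
alignment analysis of AIM-ZO, with an exact basis).
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix~\ref{app:compare}.\end{proof}

\subsection{Several Queries}

\begin{corollary}\label{cor:rates}
\begin{enumerate}
\item[(a)] With no balance condition ($r=s$), for every spectrum and every $q$,
\[
\cV_{q,k}^2\asymp
\min\Big\{1,\ \frac q{ms}\Big(1+\frac{\min\{q,m,s\}}k\Big)\Big\}.
\]
\item[(b)] Let $r=1$, $\sigma_i^2=i^{-\gamma}$ with $\gamma>0$, and
$q\le\min\{m,s^{1/(1+\gamma)},s^\gamma\}$. With constants depending only on
$\gamma$,
\[
\kappa\asymp s^{1/(1+\gamma)},\qquad
\cV_{q,k}^2\asymp\frac q{m\kappa}\Big(1+\frac qk\Big)^{\gamma/(1+\gamma)} .
\]
\end{enumerate}
\end{corollary}
\begin{proof}See Appendix~\ref{app:compare}.\end{proof}

In (a), for $k\le q\le\min\{m,s\}$, the optimal cosine is of order
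$q/\sqrt{msk}$. This exceeds the limit in Proposition~\ref{prop:span} by a
factor of order $\sqrt{q/k}$. In (b) with $\gamma=1$, the optimal cosine grows
as $q^{3/4}$ once $q\ge k$.

\section{Conclusions}

We have determined how much gradient alignment the balance condition of AGZO
supports. For one query the answer is governed by the effective dimension
$\kappa$, and a tapered perturbation attains it with the optimal leading
constant. For larger budgets the answer is given, up to constants, by a linear
program, and two rounds of queries attain it.

Like the theorem they improve, these results concern one step with exact
directional derivatives and exact singular vectors. They are worst-case
statements, and AGZO can do better on an individual gradient concentrated in its
subspace. Theorem~\ref{thm:many} concerns a single layer, and its constants are
not optimized. We report no experiments and make no claim about downstream
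accuracy.

\newpage
\appendix
\begin{center}{\Large\bfseries Appendix}\end{center}

\section{Proofs}

\subsection{Structure of the Balance Condition}\label{app:structure}

\begin{proof}[Proof of Proposition~\ref{prop:kappa}]
If $r=s$, then $c=0$, $\kappa=s$ and every $w_i$ equals $1$, so all claims hold.
Let $r<s$. The function $x\mapsto\sum_ic_i\pi_i(x)$ is continuous and strictly
decreasing on $[r,s]$, and positive at $r$. At $s$ it equals
\[
(s-r)\Big(\frac1r\sum_{i\le r}a_i-\frac1{s-r}\sum_{i>r}a_i\Big).
\]
The $a_i$ are nondecreasing, so this is at most zero, with equality only if they
are all equal. This proves the claims about $\kappa$ and shows that
$\nu:=\lceil\kappa\rceil>r$.

We have $w_i=1+c_i/a_\nu$ for $i<\nu$ and $w_i=0$ for $i\ge\nu$. Equation
\eqref{eq:kappa} says that $\sum_{i<\nu}c_i=a_\nu(\kappa-\nu+1)$. Hence
$\sum_iw_i=(\nu-1)+(\kappa-\nu+1)=\kappa$. For $e\in\cE$,
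\[
\kappa\max_ie_i\ \ge\ \ip we\ \ge\ 1+\ip ce/a_\nu\ \ge\ 1 .
\]
Finally, the profile $\bar e_i=\pi_i(\kappa)/\kappa$ lies in $\cE$ and has
largest entry $1/\kappa$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cutoff}]
Let $x=\sum_{i\le n}e_i(G)$. By \eqref{eq:agzo} the expected cosine is
$\beta_{mn}\sqrt x$. From $0\le\ip ce\le\rho a_rx-a_{n+1}(1-x)$ we get
$x\ge x_0:=(1+\rho a_r/a_{n+1})^{-1}$. For any unit vector $y$, the gradient
$y(\sqrt{x_0}\,u_r+\sqrt{1-x_0}\,u_{n+1})^\top$ lies in $\cG_1$ and attains
equality.
\end{proof}

\subsection{Gaussian and Spherical Inequalities}

We use three standard facts. First, the Gaussian Poincar\'e inequality: a
$K$-Lipschitz function of a standard Gaussian vector has variance at most $K^2$.
Second, for a fixed matrix $S$ and a standard Gaussian matrix $\Gamma$ with $n$
columns,
\begin{equation}\label{eq:chevet}
\E\|S\Gamma\|_\op\le\|S\|+\sqrt n\,\|S\|_\op,\qquad
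(\E\|S\Gamma\|_\op^2)^{1/2}\le\|S\|+2\sqrt n\,\|S\|_\op .
\end{equation}
The first bound is the Chevet--Gordon inequality
\citep[Proposition~10.1]{hmt}, and the second follows from it by the Poincar\'e
inequality. Third, let $\xi$ be a nonzero positive semidefinite quadratic form
in a standard Gaussian vector. Then $\xi/\E\xi$ is a convex combination of
squared standard normal variables. For $z\sim\mathcal N(0,1)$ we have
$\E|z|^{1/2}=0.822\ldots$ and $\E|z|^{-1/2}=1.720\ldots$, so Jensen's inequality
gives
\begin{equation}\label{eq:chi}
(\E\xi^{1/4})^2\ge\tfrac23(\E\xi)^{1/2},\qquad
\E\xi^{-1/4}\le\sqrt3\,(\E\xi)^{-1/4}.
\end{equation}

The conditioning argument in the next lemma is classical in information-based
complexity \citep{tww}.

\begin{lemma}[Adaptive Gaussian queries]\label{lem:adaptive}
Let $z\sim\mathcal N(0,I_d)$ be independent of side information $\omega$.
Suppose $q$ linear functionals of $z$ are observed, each chosen from $\omega$
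and the earlier answers. Let the vector $x$ and the linear map $\Lambda$ be
functions of $\omega$ and the answers.
\begin{enumerate}
\item[(a)] $\E|\ip xz|\le\sqrt{(q+1)\,\E\|x\|^2}$.
\item[(b)] If $\|\Lambda\|_\op^2\le\eta$ and $\|\Lambda\|^2\le\eta'$ always,
then $\E\|\Lambda z\|^2\le q\eta+\eta'$.
\item[(c)] If $q=1$ and $\|x\|\le1$ always, then $\E\ip xz\le\sqrt{2/\pi}$ and
$\E\ip xz^2\le2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Replace each query by its normalized component orthogonal to the earlier ones.
If that component vanishes, use a new orthogonal unit vector, and stop if $\R^d$
is exhausted. The original answers can be computed from the new ones. Let $\cF$
be generated by $\omega$ and the new answers, and let $P$ project onto the new
queries.

By induction, given $\omega$ and the answers so far, the component of $z$
orthogonal to the queries so far is standard Gaussian on that orthogonal
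complement. Indeed, under this conditioning the next query is a fixed unit
vector of the complement. Its answer is $\mathcal N(0,1)$ and independent of the
remaining component. Consequently $\|Pz\|^2\sim\chi^2_{\min\{q,d\}}$, and given
$\cF$ we have $z\sim\mathcal N(Pz,I-P)$. Therefore
\begin{gather*}
\E[\ip xz\mid\cF]\le\|x\|\|Pz\|,\qquad
\E[\ip xz^2\mid\cF]\le\|x\|^2(\|Pz\|^2+1),\\
\E[\|\Lambda z\|^2\mid\cF]\le\|\Lambda\|_\op^2\|Pz\|^2+\|\Lambda\|^2 .
\end{gather*}
Taking expectations gives (b) and (c). The second bound also gives
$\E|\ip xz|\le\E[\|x\|(\|Pz\|^2+1)^{1/2}]$, and (a) follows by Cauchy--Schwarz.
\end{proof}

For spheres of a common dimension, the next lemma is a case of the sharp
Khinchin inequalities of \citet{kk} and \citet{bc}. We follow the bisubharmonic
method of the latter, arranged to allow different dimensions.

\begin{lemma}[Sums of spherical coordinates]\label{lem:sphere}
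Let $y=\sum_it_i(\theta_i)_1$ be a finite sum with $t_i\ge0$. Suppose the
$\theta_i$ are independent and uniform on the unit spheres of $\R^{d_i}$, with
$d_i\ge3$. Then $\E|y|\ge\sqrt{(2/\pi)\,\E y^2}$.
\end{lemma}

\begin{proof}
\textbf{Step 1 (concavity).} Fix $d\ge3$ and $\delta>0$, and let
$f(x)=(\|x\|^2+\delta)^{1/2}$ on $\R^d$. Write $\mathcal L$ for the Laplacian.
Then $\mathcal Lf=(d-1)f^{-1}+\delta f^{-3}$ and
\[
\mathcal L^2f=-(d-1)(d-3)f^{-3}-6(d-3)\delta f^{-5}-15\delta^2f^{-7}\le0 .
\]
For $\theta$ uniform on the sphere, the divergence theorem shows that
$\frac{d}{dv}\E f(x+\sqrt v\,\theta)$ is $1/(2d)$ times the average of
$\mathcal Lf$ over the ball of radius $\sqrt v$ about $x$. This average is
nonincreasing in $v$, because $\mathcal Lf$ is superharmonic. Letting
$\delta\to0$, we find that $v\mapsto\E\|x+\sqrt v\,\theta\|$ is concave. A vector
$g\sim\mathcal N(0,I_d/d)$ has independent length and direction, and
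$\E\|g\|^2=1$. So Jensen's inequality gives
\begin{equation}\label{eq:replace}
\E\|x+t\theta\|\ge\E\|x+tg\|\qquad(x\in\R^d,\ t\ge0).
\end{equation}

\textbf{Step 2 (replacement).} Order the terms so that $d_1\le d_2\le\cdots$.
In this order, replace each $(\theta_i)_1$ by an independent
$\mathcal N(0,1/d_i)$ variable. At step $i$, the sum of the other terms is the
first coordinate of a rotation-invariant vector $x\in\R^{d_i}$ independent of
$\theta_i$. To construct it, extend each Gaussian term to an isotropic Gaussian
vector, and take the first $d_i$ coordinates of each later spherical vector. Any
rotation-invariant $\xi\in\R^{d_i}$ satisfies $\E|\xi_1|=\beta_{d_i}\E\|\xi\|$.
By \eqref{eq:replace}, the replacement therefore does not increase $\E|y|$. It
preserves $\E y^2$, and the final sum is a centered Gaussian.
\end{proof}

\begin{lemma}[Random frames]\label{lem:frame}
Let $O\in\R^{d\times h}$ be an orthonormal basis of a uniformly random
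$h$-dimensional subspace. For every fixed $X$ with $d$ rows,
$\E\|O^\top X\|\ge\sqrt{2h/(\pi d)}\,\|X\|$.
\end{lemma}

\begin{proof}
Assume $\|X\|=1$ and write $XX^\top=\sum_it_iy_iy_i^\top$, with unit vectors
$y_i$ and a probability vector $t$. Concavity of the square root gives
$\|O^\top X\|\ge\sum_it_i\|O^\top y_i\|$. For $\theta$ uniform on the sphere,
each $\|O^\top y_i\|$ is distributed as $(\theta_1^2+\dots+\theta_h^2)^{1/2}$.
This is at least $h^{-1/2}(|\theta_1|+\dots+|\theta_h|)$, whose mean is
$\sqrt h\,\beta_d\ge\sqrt{2h/(\pi d)}$.
\end{proof}

\subsection{The One-Query Theorem}\label{app:one}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
\textbf{(a)} The $u_{\ell,i}$ are orthonormal within each layer, so
Proposition~\ref{prop:kappa} gives $\|\Delta\|^2=N$ for every draw. The answer
\[
y=\ip G\Delta=\sum_{\ell,i}\sqrt{m_\ell w_{\ell,i}}\,
\ip{G_\ell u_{\ell,i}}{\theta_{\ell,i}}
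\]
is distributed as a sum of the kind in Lemma~\ref{lem:sphere}. Applying
Proposition~\ref{prop:kappa} to each nonzero layer,
\[
\E y^2=\sum_{\ell,i}w_{\ell,i}\|G_\ell u_{\ell,i}\|^2\ge\|G\|^2 .
\]
Since $\cos(\widehat G,G)=|y|/(\sqrt N\|G\|)$, Lemma~\ref{lem:sphere} proves (a).

\textbf{(b) Step 1 (prior).} Put
$\bar\omega=(1+\varepsilon)/(1-\varepsilon)\le3$. Let
$G_\ell=\sum_i\sqrt{\omega_{\ell,i}}\,z_{\ell,i}u_{\ell,i}^\top$, with
independent $z_{\ell,i}\sim\mathcal N(0,I_{m_\ell})$. Here
$\omega_{\ell,i}=\bar\omega$ for $i\le r_\ell$, and
$\omega_{\ell,i}=\pi_i(\kappa_\ell)$ otherwise. Let $\Omega$ be the event that
$G$ is balanced.

\textbf{Step 2 (the prior is usually balanced).} Layers with $r=s$ are always
balanced. Fix a layer with $r<s$ and drop its index. By \eqref{eq:kappa},
$\rho\sum_{i\le r}a_i=\sum_{i>r}a_i\pi_i(\kappa)$. The balance condition
therefore reads $\bar\omega T_1\ge T_2$, where $T_1$ and $T_2$ are convex
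combinations of the variables $\|z_i\|^2/m$. It holds if
$T_1\ge1-\varepsilon$ and $T_2\le1+\varepsilon$.

By convexity, the moment generating functions of $T_1$ and $T_2$ are bounded by
that of $\chi^2_m/m$. The chi-square Chernoff bound shows that each of the two
inequalities fails with probability at most $\exp(-m\varepsilon^2/8)$. A union
bound over the layers gives $\Pr(\Omega^c)\le1/m_*$.

We have $\E\|G\|^2\ge N\ge m_*$, and $\operatorname{Var}\|G\|\le3$ by the
Poincar\'e inequality. Cauchy--Schwarz on $\Omega^c$ then yields
\begin{equation}\label{eq:onenorm}
\E[\|G\|\one_\Omega]\ge\sqrt N\Big(\sqrt{1-3/m_*}-m_*^{-1/2}\Big).
\end{equation}
The bracket exceeds $1/2$, because $\varepsilon\le1/2$ forces $m_*\ge32$.

\textbf{Step 3 (information in one query).} Let $M$ be the output scaled to unit
norm, or zero if the output is zero. Then $\ip MG=\ip xz$, where $z$ stacks the
$z_{\ell,i}$, the vector $x$ is a function of the seed and the answer, and
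$\|x\|^2\le\bar\omega$. Lemma~\ref{lem:adaptive}(c) and Cauchy--Schwarz on
$\Omega^c$ give
\[
\E[\ip MG\one_\Omega]\le\sqrt{\bar\omega}\big(\sqrt{2/\pi}+\sqrt{2/m_*}\big).
\]
If the estimator has expected cosine at least $v>0$ on every balanced gradient,
the left side is at least $v\,\E[\|G\|\one_\Omega]$. Combining this with
\eqref{eq:onenorm} and $m_*^{-1/2}\le\varepsilon$ proves (b).
\end{proof}

\subsection{TAZO Attains the Multi-Query Rate}\label{app:achieve}

The function $F_e$ is nondecreasing and concave, with $F_e(0)=0$. Let
$e^\downarrow$ be the decreasing rearrangement of $e$, padded with zeros. Then
$F_e(x)=\sum_{i\le\lfloor x\rfloor}e_i^\downarrow
+(x-\lfloor x\rfloor)e^\downarrow_{\lfloor x\rfloor+1}$, and so
\begin{equation}\label{eq:F}
F_e(tx)\ge tF_e(x)\ \ (0\le t\le1),\qquad
\sum_{i\le\lfloor x\rfloor}e^\downarrow_i\le F_e(x),\qquad
x\,e^\downarrow_{\lfloor x\rfloor+1}\le F_e(x).
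\end{equation}

\begin{proof}[Proof of the left-hand bound in Theorem~\ref{thm:many}]
Fix $G\in\cG_k$ with profile $e$. By scaling, assume $\|G\|=1$. The output is an
orthogonal projection of $G$, so its cosine with $G$ is $\|O^\top GA\|$ for the
final basis $A$.

\textbf{Step 1 (the sketch).} Let $p\in\cP_n$ be the weights of the chosen mode,
let $R=U\diag(\sqrt p)\Gamma$, and let $A$ be the basis in line 2. Since
$R=AA^\top R$, we have $\|GR\|\le\|GA\|\|R\|_\op$. Also
$\E\|GR\|^2=n\ip pe$, and $\E\|R\|_\op\le2\sqrt n$ by \eqref{eq:chevet}. From
\eqref{eq:chi} and Cauchy--Schwarz,
\[
\tfrac23\sqrt{n\ip pe}\le\big(\E\|GR\|^{1/2}\big)^2
\le\E\|GA\|\cdot\E\|R\|_\op .
\]
Hence $\E\|GA\|\ge\frac13\sqrt{\ip pe}$.

\textbf{Step 2 (the first round of mode 2).} Condition on $X=GA$, and suppose it
has rank $k'$ with $1\le k'\le k$. Let $\Pi$ project onto
$\operatorname{col}(X)$. The range of $\Pi\Theta$ is a uniformly random subspace
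of $\operatorname{col}(X)$ of dimension $\min\{j,k'\}$. Let $\Xi$ be an
orthonormal basis of it. The matrices $\Xi^\top X$ and
$\Theta^\top X=(\Pi\Theta)^\top X$ have the same row space, so
\[
\|XZ\|\ge\|\Xi^\top XZ\|=\|\Xi^\top X\| .
\]
Since $j\le k$, we have $\min\{j,k'\}/k'\ge j/k$. Lemma~\ref{lem:frame}, applied
inside $\operatorname{col}(X)$, gives
$\E_\Theta\|XZ\|\ge\sqrt{2j/(\pi k)}\,\|X\|$. This is trivial when $X=0$.

\textbf{Step 3 (the last round).} Apply Lemma~\ref{lem:frame} to $O$ and combine
it with Steps 1 and 2. Since $2/(3\pi)>1/5$, in mode $i$ we obtain
\begin{equation}\label{eq:mode}
\E\cos(\widehat G,G)\ge\tfrac15\sqrt{\alpha_i\ip{p^i}e}.
\end{equation}

\textbf{Step 4 (the weights).} The objective of \eqref{eq:lp} is bilinear on
compact convex sets. By the minimax theorem, its value is
\begin{equation}\label{eq:lpvalue}
\min_{e\in\cE}\big(\alpha_1F_e(n_1)+\alpha_2F_e(n_2)\big).
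\end{equation}
If $q\le m$, then $\alpha_1F_e(n_1)=F_e(q/m)$. If $q>m$, then
$\alpha_1F_e(n_1)\ge F_e(q/m)/2$ by \eqref{eq:F}.

Suppose $q\ge2$, so that $q'\ge q/3$. If $q'\le m$, then
$\alpha_2=q'/(mk)$. Otherwise $\alpha_2=j/k\ge\min\{1,q'/(2mk)\}$. In both cases
$\alpha_2\ge\lambda/6$. Moreover
$n_2\ge q'/(2j)\ge\frac12\max\{q'/k,h_2\}\ge b/6$. Thus
$\alpha_2F_e(n_2)\ge\lambda F_e(b)/36$. If instead $q=1$, then
$\lambda F_e(b)=F_e(1)/(mk)\le F_e(q/m)$, and mode 1 suffices.

In every case \eqref{eq:lpvalue} is at least $\Phi^*_{q,k}/36$. Averaging
\eqref{eq:mode} over the mode and using $\sqrt x+\sqrt y\ge\sqrt{x+y}$ gives
$\E\cos(\widehat G,G)\ge\frac1{10}\sqrt{\Phi^*_{q,k}/36}$.
\end{proof}

\subsection{No Adaptive Estimator Does Better}\label{app:converse}

A low-rank prior is not Gaussian, and its posterior after exact queries is hard
to describe. We avoid describing it. Given either factor of the gradient, the
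queries are linear in the other, so Lemma~\ref{lem:adaptive} can be applied to
each factor in turn.

\begin{proof}[Proof of the right-hand bound in Theorem~\ref{thm:many}]
Fix $e\in\cE$ and put $D=\diag(\sqrt e)$. Let $X\in\R^{m\times k}$ and
$Y\in\R^{s\times k}$ be independent standard Gaussian matrices, and set
$G=XY^\top DU^\top$. This matrix has rank at most $k$ and is almost surely
nonzero. Let $\Omega=\{G\in\cG_k\}$.

\textbf{Step 1 (the prior gives weight to $\cG_k$).} Given $X$, the quantity
$\sum_ic_i\|Gu_i\|^2$ is a quadratic form in $Y$ with mean
$\ip ce\|X\|^2\ge0$. Its centered part has the form $\zeta=\sum_it_i(z_i^2-1)$,
with independent standard normal $z_i$. We have
\[
\E\zeta^2=2\sum_it_i^2,\qquad
\E\zeta^4=3(\E\zeta^2)^2+48\sum_it_i^4\le15(\E\zeta^2)^2 .
\]
If $\zeta$ is not identically zero, H\"older's inequality gives
$(\E|\zeta|)^2\ge\E\zeta^2/15$. Since $\E\zeta_+=\E|\zeta|/2$, it follows that
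$\Pr(\zeta\ge0)\ge(\E\zeta_+)^2/\E\zeta^2\ge1/60$. If $\zeta$ is identically
zero, this probability is one. Thus $\Pr(\Omega)\ge1/60$.

Next, $\E[\|G\|^2\mid X]=\|X\|^2$. Applying \eqref{eq:chi} first in $Y$ and then
in $X$ gives $\E\|G\|^{-1/2}\le3(mk)^{-1/4}$. By H\"older's inequality,
$\Pr(\Omega)^3\le\E[\|G\|\one_\Omega]\,(\E\|G\|^{-1/2})^2$. Therefore
\begin{equation}\label{eq:mass}
\E[\|G\|\one_\Omega]\ge\frac{\sqrt{mk}}{9\cdot60^3}.
\end{equation}

\textbf{Step 2 (four correlation bounds).} Run any $q$-query estimator on $G$.
Let $M=\widehat GU/\|\widehat G\|$, or $M=0$ if $\widehat G=0$. Then
$\|M\|\le1$ and
\[
W:=\|G\|\cos(\widehat G,G)=\ip M{XY^\top D}.
\]
For a set $I$ of indices, let $D_I$ be $D$ with the entries outside $I$ set to
zero. Put $\mu_I=\sum_{i\in I}e_i$ and $\eta_I=\max_{i\in I}e_i$, both zero if
$I$ is empty. Define
\[
W_I=\ip M{XY^\top D_I}=\ip{MD_IY}X=\ip{D_IM^\top X}Y .
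\]
We claim that
\begin{align}
\E|W_I|&\le\sqrt{mk\mu_I},\label{eq:w1}\\
\E|W_I|&\le\sqrt{2q}\,\big(\sqrt{\mu_I}+2\sqrt{k\eta_I}\big),\label{eq:w2}\\
\E|W_I|&\le\sqrt{2q(q+k)\eta_I},\label{eq:w3}\\
\E|W_I|&\le3\sqrt{2qm\eta_I}.\label{eq:w4}
\end{align}
Bound \eqref{eq:w1} holds because $\E\|XY^\top D_I\|^2=mk\mu_I$.

Apply Lemma~\ref{lem:adaptive}(a) with $z=X$, taking $Y$ and the estimator's
seed as side information. The matrix $MD_IY$ is a function of this information
and the answers. Since $q+1\le2q$,
\begin{equation}\label{eq:firstfactor}
\E|W_I|\le\sqrt{2q\,\E\|MD_IY\|^2}.
\end{equation}
Using $\|MD_IY\|\le\|D_IY\|_\op$ and \eqref{eq:chevet} gives \eqref{eq:w2}.

Now take $z=Y$, with $X$ and the seed as side information. The linear map
$Y'\mapsto MD_IY'$ on $\R^{s\times k}$ is determined by the seed and the answers.
Its squared operator norm is at most $\eta_I$, and its squared Frobenius norm is
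$k\|MD_I\|^2\le k\eta_I$. Lemma~\ref{lem:adaptive}(b) gives
$\E\|MD_IY\|^2\le(q+k)\eta_I$. Inserting this in \eqref{eq:firstfactor} proves
\eqref{eq:w3}.

Finally, Lemma~\ref{lem:adaptive}(a) with $z=Y$ gives
\[
\E|W_I|\le\sqrt{2q\,\E\|D_IM^\top X\|^2}\le\sqrt{2q\eta_I\,\E\|X\|_\op^2}.
\]
By \eqref{eq:chevet} and $k\le m$, we have $\E\|X\|_\op^2\le9m$. This proves
\eqref{eq:w4}.

\textbf{Step 3 (splitting the profile).} Note that $q/m\le q/k\le b$. Sort the
indices by decreasing $e_i$. Let $I_0$ consist of the positions up to
$\lfloor q/m\rfloor$, let $I_1$ consist of the further positions up to
$\lfloor b\rfloor$, and let $I_2$ be the rest. Write $F_0=F_e(q/m)$,
$F_1=F_e(b)$ and $\Psi=mk\,\Phi_{q,k}(e)$. By \eqref{eq:F},
\[
\mu_{I_0}\le F_0,\qquad \mu_{I_0\cup I_1}\le F_1,\qquad
q\,\eta_{I_1\cup I_2}\le mF_0,\qquad b\,\eta_{I_2}\le F_1 .
\]

Suppose $q\le mk$. Then $b=\min\{q,m\}$ and $\Psi=mkF_0+qF_1$.
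\begin{itemize}
\item On $I_0$, \eqref{eq:w1} gives the bound $\sqrt{mkF_0}\le\sqrt\Psi$.
\item On $I_1$, \eqref{eq:w2} gives
$\sqrt{2qF_1}+\sqrt{8mkF_0}\le\sqrt{10\Psi}$.
\item On $I_2$, if $q\le m$, then \eqref{eq:w3} gives
$\sqrt{2qF_1+2mkF_0}=\sqrt{2\Psi}$. If $q>m$, then \eqref{eq:w4} gives
$3\sqrt{2qF_1}\le3\sqrt{2\Psi}$.
\end{itemize}

Suppose $q>mk$. Then $b=q/k$ and $\Psi\ge mkF_1$. On $I_0\cup I_1$,
\eqref{eq:w1} gives $\sqrt\Psi$. On $I_2$, \eqref{eq:w4} gives
$3\sqrt{2mkF_1}\le3\sqrt{2\Psi}$.

In all cases $\E|W|\le(1+\sqrt{10}+3\sqrt2)\sqrt\Psi\le9\sqrt\Psi$.

\textbf{Step 4 (conclusion).} If the estimator has expected cosine at least
$v>0$ on all of $\cG_k$, then
\[
v\,\E[\|G\|\one_\Omega]\le\E[W\one_\Omega]\le\E|W|
\le9\sqrt{mk\,\Phi_{q,k}(e)} .
\]
By \eqref{eq:mass}, $v\le81\cdot60^3\sqrt{\Phi_{q,k}(e)}$. Minimizing over
$e\in\cE$ completes the proof.
\end{proof}

\subsection{Comparisons and Explicit Rates}\label{app:compare}

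\begin{proof}[Proof of Proposition~\ref{prop:span}]
Let $\bar e_i=\pi_i(\kappa)/\kappa$ and
$G=\theta\,(\sum_i\xi_i\sqrt{\bar e_i}\,u_i)^\top$. Here $\theta$ is uniform on
the unit sphere of $\R^m$ and the $\xi_i$ are independent random signs. Then
$\|G\|=1$ and $e(G)=\bar e$, so $G\in\cG_1$. The second moment matrix of
$\operatorname{vec}(G)$ has largest eigenvalue $1/(m\kappa)$. Let $P$ project
onto the span of the queries. It is independent of $G$ and has rank at most $q$.
Hence $\E\cos(\widehat G,G)\le\E\|PG\|\le\sqrt{q/(m\kappa)}$, and the infimum
over $\cG_1$ is at most this average.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:separation}]
Here $a_i=\min\{i,2t\}$ and $\sum_{i=2}^{2t}a_i\ge s-1$. So $\kappa\le2t$, and
Theorem~\ref{thm:one}(a) gives the bound for TAZO.

Fix a probability vector $p$ and a gradient with $\|G\|=1$. Then
$\E\ip G\Delta^2=\ip pe$. Also $\|\Delta\|^2$ is a convex combination of
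$\chi^2_m$ variables, so $\E\|\Delta\|^{-2}\le1/(m-2)$. By Cauchy--Schwarz, the
expected cosine is at most $\sqrt{\ip pe/(m-2)}$.

For $2\le n\le s$, let $e^{(n)}$ have mass $a_n/(s-1+a_n)\le n/s$ at index $1$
and the remaining mass at index $n$. Then $\ip c{e^{(n)}}=0$, so this is the
profile of a gradient in $\cG_1$.

\textbf{(a)} For $n<s$ we have $\ip p{e^{(n+1)}}\le(n+1)/(sn)\le2/s$. For $n=s$,
every profile gives $1/s$.

\textbf{(b)} Take $n=\lceil s^{1/3}\rceil$. Then $2\le n\le2s^{1/3}\le2t$, so
$a_n=n$ and
\[
\ip p{e^{(n)}}\le\frac{2s^{-2/3}+s^{-\tau/3}}{\sum_ia_i^{-\tau}},\qquad
\sum_ia_i^{-\tau}\ge\max\{1,\,s(2t)^{-\tau}\}.
\]
For $\tau\ge2$ the ratio is at most $3s^{-2/3}$. For $\tau<2$ it is at most
$3s^{-\tau/3}\cdot4s^{\tau/2-1}\le12s^{-2/3}$.

\textbf{(c)} Index $K_0+1$ is selected with probability
$(K_1-K_0)/(K_2-K_0)\le K_1/K_2$. Since $K_0+1\le K_1$,
\[
\E_p\sqrt{\ip p{e^{(K_0+1)}}}\le s^{-1/2}+\sqrt{K_1}/K_2 .
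\]
This suffices if $\sqrt{K_1}/K_2\le s^{-1/3}$. Otherwise
$K_2<\sqrt{K_1}\,s^{1/3}$. Together with $K_1\le K_2$, this implies $K_2<s$ and
$K_2/K_1<s^{1/3}$. Index $K_2+1$ is never selected, so every draw satisfies
$\ip p{e^{(K_2+1)}}\le2K_2/(sK_1)\le2s^{-2/3}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
\textbf{(a)} Now $\cE$ is the whole simplex. Taking $p$ constant shows that
$F_e(x)\ge\min\{1,x/s\}$, with equality for the uniform profile. Hence
\[
\Phi^*_{q,k}=\min\Big\{1,\frac q{ms}\Big\}+\lambda\min\Big\{1,\frac bs\Big\}.
\]
For $q\le mk$, the second term equals $q\min\{q,m,s\}/(msk)$, which is at most
one. For $q>mk$, it equals $\min\{1,q/(ks)\}$. This agrees with
$\min\{1,q\min\{q,m,s\}/(msk)\}$: the expressions coincide when $s\ge m$, and
both equal one when $s<m$. Theorem~\ref{thm:many} gives the claim.

\textbf{(b)} The constraint defining $\cE$ is $\sum_ii^\gamma e_i\le se_1$. Since
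$q\le m$, we have $\Phi_{q,k}(e)=(q/m)J(e)$, where $J(e)=F_e(1)+F_e(q)/k$. Put
$x=1+q/k$ and $n_*=(xs)^{1/(1+\gamma)}$. Then $n_*^\gamma/s=x/n_*$, and the
assumptions on $q$ give $q\le n_*\le2s$. We show that
$\min_\cE J\asymp x/n_*$.

If $e_1\ge x/n_*$, then $J(e)\ge x/n_*$. Otherwise
$\sum_ii^\gamma e_i\le n_*^\gamma$. By Markov's inequality, at least half of the
mass then lies on indices at most $n':=2^{1/\gamma}n_*$. Thus $F_e(n')\ge1/2$,
and \eqref{eq:F} gives $J(e)\ge x/(2n')$.

Conversely, let $n=\lfloor\min\{n_*,s\}\rfloor\ge n_*/4$ and
$\delta=\min\{1,n^\gamma/s\}\le x/n_*$. Place mass $\delta$ at index $1$, and
spread the remaining mass uniformly over $\{1,\dots,n\}$. This profile lies in
$\cE$. That is immediate if $\delta=1$, and otherwise
$\sum_ii^\gamma e_i\le n^\gamma=s\delta\le se_1$. It satisfies
$J(e)\le2\delta+x/n\le6x/n_*$.

Therefore $\min_\cE J\asymp x^{\gamma/(1+\gamma)}s^{-1/(1+\gamma)}$. For $q=1$,
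Proposition~\ref{prop:kappa} places $\min_\cE J$ between $1/\kappa$ and
$2/\kappa$, so $\kappa\asymp s^{1/(1+\gamma)}$. Theorem~\ref{thm:many} now gives
the stated rate.
\end{proof}

\end{document}
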